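# On the Cardinality Constrained Multicriteria Knapsack Problem with Arbitrarily Many Binary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the selection of exactly $k\ge 2$ out of $n$ items under one real-valued objective and $m\ge 2$ objectives with binary coefficients. For $m\le k$, we compute the nondominated set deterministically in time $O(nm+s^{O(1)}(k+1)^m)$, where $s=\min\{k,2^m\}$ and all constants are absolute. This is optimal up to the exponent of $s$ if solutions are reported by their item compositions. For $m>k$, we obtain the time $O(nm)+m^{O(1)}(k+O(\log k))^m$.

## 1 Introduction

A cardinality constrained multicriteria knapsack problem asks for a fixed number of items which have a large total profit and consume little of several resources. It is intractable in general, but binary resource coefficients confine the outcomes to a grid. This manuscript deals with the time which has to be spent per point of that grid.

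More precisely, we are given a set $I$ of $n$ items with profits $p_i\in\mathbb R_+$ and weight vectors $w_i\in\{0,1\}^m$, and we study

$$
\begin{aligned}
\max\ p(X)&=\sum_{i\in X}p_i\\
\min\ w^j(X)&=\sum_{i\in X}w_i^j,\qquad j=1,\dots,m,\\
\text{subject to }\ &X\subseteq I,\quad |X|=k.
\end{aligned}\tag{$m$-CCMKP}
$$

Throughout, $m\ge2$ and $2\le k\le n$. The *weight* $w(X)=(w^1(X),\dots,w^m(X))$ of a feasible solution belongs to the *weight grid* $\{0,\dots,k\}^m$ and is called a *feasible weight*. We write $D\le 2^m$ for the number of different vectors $w_i$.

**Definition 1.** A feasible solution $X$ is *viable* if no feasible solution of the same weight has a larger profit. It is *efficient* if every feasible $X'$ with $p(X')\ge p(X)$ and $w(X')\le w(X)$ has the same profit and weight as $X$. In this case, $(p(X),w(X))$ is a *nondominated point*. To *solve* ($m$-CCMKP) means to find a viable solution for each feasible weight and an efficient solution for each nondominated point.

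Seipp, Ruzika, and Paquete [21, Theorem 18] solve the case $m=2$ by a local search in time $O(n+k^2)$. They ask for an extension to an arbitrary number of binary weights and identify the exponential number of swaps as the obstacle. Related algorithms are known for two binary weights without a cardinality constraint [13] and for one binary weight on a matroid [12].

The best bound for general $m$ that we are aware of follows from the knapsack algorithm of Grage, Jansen, and Schumacher [14], which builds on [3, 18]. With the cardinality as an additional weight, it takes time $O(nm+mD(k+1)^{m+1})$. Its cost per grid point can thus be as large as the *product* of $k$ and $2^m$.

Alternatively, each grid point can be treated as a bounded integer program, using [10] or the recent algorithms of Chen, Mao, and Zhang [7, 8]. This is attractive for constant $m$. However, under the Exponential Time Hypothesis, a single integer program with $m$ binary rows cannot be solved in time $2^{o(m\log m)}$ times a polynomial [19].

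We are going to show that, for $m\le k$, a cost per grid point which is polynomial in the *minimum* of $k$ and $2^m$ suffices (Theorem 18). Two deterministic algorithms are needed.

- The first runs in time $O(nm+mD^8(k+1)^m)$ and removes the factor $k$. For every fixed $m$, this is $O(n+k^m)$, so the bound of [21] is the case $m=2$.
- The second runs in time $O(nm)+(km)^{O(1)}(k+O(\log k))^m$ and removes the factor $2^m$.

There can be $(k+1)^m$ nondominated points. Moreover, a factor $\min\{k,2^m\}^{\Omega(1)}$ is unavoidable in the output format of [21] (Theorem 19). Our exponents are large, and the gain over [14] is asymptotic: it arises when one of $k$ and $2^m$ exceeds a sufficiently large power of the other.

Several ingredients come from earlier work. Halving multiplicities is a standard device in integer programming (e.g. [16]). Item orders which keep partial sums in a narrow band are used in [10, 15]. Lexicographic tie-breaking and short lists of candidate items appear in [9, 17]. We also use color coding [2, 5], hashing [6, 11], and the counting argument behind the halving algorithm of online learning [20]. To the best of our knowledge, the interleaving scheme of Section 3.1 and the prediction scheme of Section 3.2 are new.

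Section 2 collects the structural properties shared by both algorithms. The algorithms and the lower bound are presented in Section 3, and Section 4 concludes the article.

## 2 Structural Properties

Running times refer to a random access machine which adds and compares profits, and computes with integers of $O(m\log k+\log n)$ bits, at unit cost. All constants in $O(\cdot)$ are absolute unless $m$ is said to be fixed.

**Observation 2.** Call $w_i$ the *type* of item $i$. Exchanging two items of the same type preserves the weight. Hence only the $k$ most profitable items of each type are needed (cf. [21, Lemma 3]). By radix sort, linear time selection [4], and sorting, they can be arranged in $D$ lists of non-increasing profit in time $O(nm+Dk\log k)$.

**Notation.** From now on, $I$ is the set of remaining items, so $|I|\le kD\le k2^m$. The lists have indices $t=0,\dots,D-1$. The items are numbered $1,\dots,|I|$, list by list, and $(t,i)$ denotes the item in position $i\ge1$ of list $t$. The *composition* of a solution states, for each type it uses, the number of items of this type. As in [21], solutions are reported by their compositions.

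**Definition 3.** For different sets $S,S'\subseteq I$, we write $S\succ S'$ if $p(S)>p(S')$, or if the profits agree and the smallest item of $S\triangle S'$ belongs to $S$. This is a total order. A set $S\subseteq J\subseteq I$ is *$J$-optimal* if it is the largest, with respect to $\succ$, among the subsets of $J$ with its cardinality and weight. An $I$-optimal set of cardinality $k$ is a *canonical solution*.

Every feasible weight has exactly one canonical solution, and this solution is viable.

**Lemma 4.**

(i) *If $S$ is $J$-optimal and $J'\subseteq J$, then $S\cap J'$ is $J'$-optimal.*

(ii) *A canonical solution consists of an initial segment of each list.*

*Proof.* For (i): Suppose that $S'\subseteq J'$ has the cardinality and weight of $S\cap J'$ and that $S'\succ S\cap J'$. Adding $S\setminus J'$ to both sets changes neither their profit difference nor their symmetric difference. Hence $S'\cup(S\setminus J')\succ S$, a contradiction.

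For (ii): Replacing an item by an earlier unused item of the same list yields a larger set with respect to $\succ$. □

To *prune* a family of sets means to keep, for each cardinality and weight, only its largest member with respect to $\succ$.

**Observation 5.** A pruned family contains at most $(j+1)^m$ sets of cardinality $j$. If $X$ is canonical and a family of subsets of $J$ contains $X\cap J$, then $X\cap J$ survives pruning by Lemma 4.

**Lemma 6.** *Given the canonical solutions with their profits and weights, the efficient ones among them can be identified in time $O(m(k+1)^m)$.*

*Proof.* We use the dominance check of [21]. Let $p_b$ be the profit of the canonical solution of weight $b$, with $p_b=-\infty$ if $b$ is infeasible. In lexicographic order, compute
$$val_b=\max\Big\{p_b,\ \max_{j:\,b_j>0}val_{b-e_j}\Big\},$$
where $e_j$ is the $j$-th unit vector and an empty maximum is $-\infty$. Then $val_b$ is the best profit at any weight $b'\le b$. The point $(p_b,b)$ is nondominated if and only if $p_b$ strictly exceeds the inner maximum. □

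It therefore remains to find the canonical solutions. The approach of [21], which moves from one grid point to the next by a single swap, already fails for $m=3$.

**Example 7.** Let $k=2$ and consider four items of types $(0,0,0)$, $(1,1,1)$, $(1,1,0)$, and $(1,0,1)$. The weight $(1,1,1)$ is attained only by the first two items, and the adjacent weight $(2,1,1)$ only by the last two. ◁

## 3 Algorithms for the $m$-CCMKP

Both algorithms pass through increasing chains of item sets $J$ and maintain pruned families which contain the restrictions $X\cap J$ of canonical solutions. The first chooses the chains such that few cardinalities occur. The second predicts which items may be added to a set.

### 3.1 Few Weight Functions

For a power of two $q$, let $I_q$ consist of the items $(t,i)$ with $q\mid i$. Then $I_1=I$, and $I_q=\emptyset$ for $q>k$. We pass from $I_{2q}$ to $I_q$ in small steps.

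Fix a prime $L$ with $D^2\le L\le 2D^2$. The items of $I_q\setminus I_{2q}$ have the form $(t,(2u+1)q)$ with $u\ge0$. Given a *shift* $a\in\{0,\dots,L-1\}$, we assign the *label* $(u+at)\bmod L$ to such an item and define
$$J(q,a,\ell)=I_{2q}\cup\{y\in I_q\setminus I_{2q}:\ y\text{ has a label smaller than }\ell\},\qquad \ell=0,\dots,L.$$
For every shift, this chain leads from $I_{2q}$ to $I_q$.

A set $S\subseteq J$ is *initial in $J$* if, in every list, it consists of an initial segment of the items of $J$. Its *gap* in list $t$ is formed by the items of this list which lie behind all items of $S$ and before all items of $J\setminus S$. For $J'\supseteq J$, an *extension* of $S$ to $J'$ is a set $S'$ which is initial in $J'$ and satisfies $S'\cap J=S$. If the gap in list $t$ contains $g_t$ items of $J'$, then there are exactly $\prod_t(1+g_t)$ extensions.

**Lemma 8.** *For every canonical solution $X$ and every $q$, there is a shift $a$ such that, for all $\ell=1,\dots,L$, the set $X\cap J(q,a,\ell-1)$ has at most two extensions to $J(q,a,\ell)$. One of them is $X\cap J(q,a,\ell)$.*

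*Proof.* The last claim follows from Lemma 4(ii). Let $X$ contain $z_t$ items of list $t$, and put $u_t=\lfloor z_t/(2q)\rfloor$. Every set of the chain contains $I_{2q}$. Hence the gap in list $t$ always lies strictly between the positions $2qu_t$ and $2q(u_t+1)$. The only item of $I_q$ which it can contain is $(t,(2u_t+1)q)$, and this item has the label $(u_t+at)\bmod L$.

For $t\ne t'$, the congruence $u_t+at\equiv u_{t'}+at'\pmod L$ has exactly one solution $a$, because $0<|t-t'|<L$. There are $\binom D2<L$ pairs of lists. So for some shift the $D$ labels are pairwise different, and then $\sum_tg_t\le1$ in every step. □

**Lemma 9.** *Let $X$ be canonical and $J=J(q,a,\ell)$. Then $j=|X\cap J|$ satisfies*
$$j\le\frac kq\qquad\text{and}\qquad\Big|\,j-\frac{L+\ell}{2qL}\,k\,\Big|\le 2DL.\tag{1}$$

*Proof.* With $z_t$ as above, $j\le\sum_t\lfloor z_t/q\rfloor\le k/q$.

Cut each list into blocks of $2qL$ consecutive positions. A complete block contains $L$ items of $I_{2q}$ and $L$ items of $I_q\setminus I_{2q}$, one for each label. Thus it contains $L+\ell$ items of $J$. In list $t$, the solution $X$ covers $\lfloor z_t/(2qL)\rfloor$ complete blocks and part of at most one more. Its number of items from $J$ in this list therefore differs from $z_t(L+\ell)/(2qL)$ by at most $L+\ell\le2L$. Summation over $t$ proves the claim. □

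---

**Algorithm 1** Canonical solutions by interleaving

1. set $\mathcal S:=\{\emptyset\}$
2. **for all** powers of two $q\le k$, in decreasing order, **do**
3. &emsp;**for** $a=0,\dots,L-1$ **do**
4. &emsp;&emsp;set $\mathcal R_a:=\mathcal S$
5. &emsp;&emsp;**for** $\ell=1,\dots,L$ **do**
6. &emsp;&emsp;&emsp;delete from $\mathcal R_a$ the sets with more than two extensions to $J(q,a,\ell)$
7. &emsp;&emsp;&emsp;replace each remaining set by those of its extensions whose cardinality satisfies (1)
8. &emsp;&emsp;&emsp;prune $\mathcal R_a$
9. &emsp;set $\mathcal S:=\bigcup_a\mathcal R_a$ and prune $\mathcal S$
10. **return** the members of $\mathcal S$ of cardinality $k$

---

**Theorem 10.** *Algorithm 1 returns the canonical solutions in time $O(mD^8(k+1)^m)$.*

*Proof.* Let $X$ be canonical. We claim that $X\cap I_{2q}\in\mathcal S$ at the beginning of round $q$. This holds in the first round, where $I_{2q}=\emptyset$.

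Consider the shift $a$ from Lemma 8. By induction on $\ell$, the set $X\cap J(q,a,\ell)$ belongs to $\mathcal R_a$ after step $\ell$. Indeed, lines 6, 7, and 8 are justified by Lemma 8, Lemma 9, and Observation 5, respectively. Hence $X\cap I_q\in\mathcal S$ after line 9. The final family is pruned and contains all canonical solutions, so it has no other member of cardinality $k$.

At most $4DL+1$ cardinalities satisfy (1). Thus all pruned families of round $q$, including the one inherited from the previous round, have at most
$$N_q=(4DL+1)(k/q+1)^m$$
members. We store a set by its composition. In each step, the sublists of $J(q,a,\ell)$, their prefix profits, and the positions of the items of $J(q,a,\ell-1)$ in them are prepared in time $O(Dk/q)$. Lines 6 and 7, including the computation of profits and weights, then take time $O(mD)$ per set.

For pruning, we sort by cardinality and weight. This is a radix sort with $m+1$ digits of size at most $k/q$. Two sets are compared in time $O(D)$, first by profit and then lexicographically by composition. One step therefore costs $O(mDN_q)$, and line 9 costs $O(LmDN_q)$. A round has $L^2$ steps and takes time $O(mD^8(k/q+1)^m)$.

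Finally, $k/q+1\le 2k/q$ implies $(k/q+1)^m\le(2/q)(k+1)^m$. The sum over all rounds is at most $4(k+1)^m$. □

**Remark 11.** The correctness proof does not use that the weights are binary. For arbitrary weight vectors, add the necessary condition $k-j\le|I\setminus J|$ to (1). All $j$-subsets of $J$ can then be completed by the same $k-j$ items. So they have at most $F$ different weights, where $F$ is the number of feasible weights. With comparison-based sorting, a viable solution for each feasible weight is found in time $O(mn\log n+D^5k+mD^8F\log(2F)\log k)$, regardless of the size of the weights. ◁

### 3.2 Many Weight Functions

In this section, *poly* stands for a quantity bounded by $(km)^{O(1)}$, and
$$\lambda=\lceil3\ln k\rceil,\qquad B=1536\lambda,\qquad K=k+B.$$
Sets are stored explicitly and pruned by sorting, at a cost of *poly* per set.

A pruned family has at most $(j+1)^m$ members of cardinality $j$. Within a total time of $poly\cdot K^m$, we can thus try about $(K/(j+1))^m$ items for each of them. For $j<k/2$, this essentially allows all items, but for $j$ close to $k$ it allows very few. We therefore learn from solutions of half the size which items are likely to follow. The items which are hard to predict are inserted first.

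**Lemma 12.** *For $J\subseteq I$ and $j\le k$, the family $T(J,j)$ of all $J$-optimal sets with at most $j$ items has at most $(j+1)^{m+1}$ members. It can be computed in time $poly\cdot(2j+2)^m$.*

*Proof.* Start with $\{\emptyset\}$ and process the items of $J$ one by one. For each item, add to the family all sets obtained by inserting it into a member with fewer than $j$ items, and prune. This is correct by Lemma 4(i). There are at most $k2^m$ steps, each involving at most $2(j+1)^{m+1}$ sets. □

**Definition 13.** A *configuration* consists of

- one of the first $k^2\lceil\log_2|I|\rceil$ primes, denoted by $\pi$,
- numbers $c_1,c_2,\alpha,\beta\in\{0,\dots,\pi-1\}$ with $\alpha\ne0$, and
- a set $Z\subseteq\{0,\dots,B-1\}$.

Item $y$ has the *color* $\chi(y)=y\bmod\pi$ and the *hash value* $h(y)=((\alpha\chi(y)+\beta)\bmod\pi)\bmod B$. We put
$$A_1=\{y:\chi(y)\le c_1\},\qquad A_2=I\setminus A_1,\qquad P=\{y:\chi(y)>c_2\text{ or }h(y)\in Z\},$$
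and $T_\nu=T(A_\nu,\lceil k/2\rceil)$ for $\nu=1,2$.

Since $\log_2|I|\le m+\log_2k$ and $2^B=k^{O(1)}$, both $\pi$ and the number of configurations are *poly*. We use the following result of Carter and Wegman [6]: for two items of different colors and a uniformly random pair $(\alpha,\beta)$, the hash values agree with probability at most $1/B$.

**Definition 14.** Let $S\subseteq I$ and $y\in A_\nu$. Denote by $\mathcal C(S,y)$ the family of all members of $T_\nu$ which agree with $S$ on the items of $A_\nu$ of color smaller than $\chi(y)$. The *frequency* $f(S,y)$ is the fraction of members of $\mathcal C(S,y)$ containing $y$, or $0$ if this family is empty. Item $y$ is *promising* for $S$ if
$$f(S,y)\ge\Big(\frac{|S|+1}{K}\Big)^m .$$

The family $\mathcal C(S,y)$ is the same for all items $y$ of one color, and its members have at most $k$ items. So the frequencies within one color add up to at most $k$. Consequently,
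$$\text{at most }k\big(K/(|S|+1)\big)^m\text{ items of any one color are promising for }S.\tag{2}$$

The next two lemmas show that every canonical solution can be assembled from promising items in some configuration.

**Lemma 15.** *For every canonical solution $X$, there are $\pi$ and $c_1$ such that the items of $X$ have different colors and the following holds. If $x_1,\dots,x_k$ are these items in order of increasing color and $v_i=1-f(X,x_i)^{1/m}$, then $\sum_{i=1}^kv_i\le\lambda$.*

*Proof.* The product of the positive differences between items of $X$ is smaller than $|I|^{k^2}$. It has fewer than $k^2\log_2|I|$ prime divisors, so one of the available primes $\pi$ gives different colors (cf. [11]). Put $c_1=\chi(x_{\lceil k/2\rceil})$. By Lemma 4(i), we have $X\cap A_\nu\in T_\nu$ for $\nu=1,2$.

Let $M_i=|\mathcal C(X,x_i)|$, which is positive. If $x_i$ and $x_{i+1}$ lie in the same set $A_\nu$, then every member of $\mathcal C(X,x_{i+1})$ belongs to $\mathcal C(X,x_i)$ and contains $x_i$. Hence $f(X,x_i)\ge M_{i+1}/M_i$. For the last item $x_i$ of $X\cap A_\nu$, the member $X\cap A_\nu$ itself shows that $f(X,x_i)\ge1/M_i$. The product telescopes, and
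$$\prod_{x_i\in A_\nu}f(X,x_i)\ge\frac1{|T_\nu|}\ge\frac1{(\lceil k/2\rceil+1)^{m+1}}\ge k^{-(m+1)}.$$
Using $1-\tau\le\ln(1/\tau)$ for $\tau>0$, we conclude that
$$\sum_iv_i\le\frac1m\sum_i\ln\frac1{f(X,x_i)}\le\frac{2(m+1)}m\ln k\le\lambda.\qquad\square$$

**Lemma 16.** *In the situation of Lemma 15, there are $c_2$, $\alpha$, $\beta$, and $Z$ such that*

(i) $|X\cap P|\le k/2+B/8$, *and*

(ii) *every $x_i\notin P$ is promising for $S_i=(X\cap P)\cup\{x_1,\dots,x_{i-1}\}$.*

*Proof.* We first choose $c_2$. For $r\in\{k-\lfloor k/4\rfloor,\dots,k\}$, call $x_i$ *critical* if
$$1\le r-i+1\le2kv_i.$$
Item $x_i$ is critical for at most $2kv_i$ values of $r$, and more than $k/4$ values are available. By Lemma 15, some $r$ has at most $8\lambda$ critical items. Fix this $r$ and put $c_2=\chi(x_r)$.

Next, we choose the hash function. For $d\ge1$, let
$$W_d=\{x_i:\ 1\le r-i+1\le d\},\qquad Q_d=\sum_{\eta=0}^{B-1}\big|\{x\in W_d:h(x)=\eta\}\big|^2 .$$
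The number $R_d=Q_d-|W_d|^2/B$ is non-negative by the Cauchy–Schwarz inequality. For a random pair $(\alpha,\beta)$, the collision bound gives $\mathbb E[Q_d]\le|W_d|+|W_d|^2/B$, so $\mathbb E[R_d]\le d$. Therefore the sum of $R_d/d^2$ over $d\in\{B,2B,4B,\dots\}$ has expectation at most $2/B$. Fix $(\alpha,\beta)$ for which this sum is at most $2/B$. Then $Q_d\le3d^2/B$ for all these $d$.

Let $Z$ be the set of hash values of the critical items. Then $|Z|\le8\lambda$, and all critical items belong to $P$. An item of $W_d$ lies in $P$ only if its hash value lies in $Z$. Another application of the Cauchy–Schwarz inequality yields
$$|W_d\cap P|\le\sqrt{|Z|\,Q_d}\le d\sqrt{24\lambda/B}=d/8\qquad\text{for }d\in\{B,2B,4B,\dots\}.$$
For any $\ell\ge1$, the smallest such $d\ge\ell$ is at most $2\ell+B$. Hence
$$|W_\ell\cap P|\le\ell/4+B/8.\tag{3}$$

For (i): Inequality (3) with $\ell=r$ gives $|X\cap P|\le(k-r)+r/4+B/8\le k/2+B/8$.

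For (ii): Let $x_i\notin P$. Then $i\le r$, and $x_i$ is not critical. With $\ell=r-i+1$, this means $v_i<\ell/(2k)\le1/2$. Moreover, $X\setminus S_i=W_\ell\setminus P$ and $|W_\ell|=\ell$. By (3),
$$|S_i|+1\le k-\frac{3\ell}4+\frac B8+1\le k-\frac\ell2+\frac B2\le k(1-v_i)+B(1-v_i)=K(1-v_i).$$
The sets $S_i$ and $X$ agree on all colors smaller than $\chi(x_i)$. Thus
$$f(S_i,x_i)=f(X,x_i)=(1-v_i)^m\ge\big((|S_i|+1)/K\big)^m.\qquad\square$$

---

**Algorithm 2** Canonical solutions by prediction

1. set $\mathcal R:=\emptyset$ and $j_0:=\min\{k,\lfloor k/2+B/8\rfloor\}$
2. **for all** configurations **do**
3. &emsp;compute $T_1$, $T_2$, and $\mathcal S:=T(P,j_0)$
4. &emsp;**for** $c=0,\dots,\pi-1$ **do**
5. &emsp;&emsp;let $\mathcal N$ consist of all sets $S\cup\{y\}$ where $S\in\mathcal S$, $|S|<k$, and $y\notin P$ is a promising item of color $c$ for $S$
6. &emsp;&emsp;set $\mathcal S:=\mathcal S\cup\mathcal N$ and prune $\mathcal S$
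7. &emsp;add the members of $\mathcal S$ of cardinality $k$ to $\mathcal R$
8. prune $\mathcal R$ and **return** it

---

**Theorem 17.** *Algorithm 2 returns the canonical solutions in time $(km)^{O(1)}K^m$.*

*Proof.* Let $X$ be canonical, and consider the configuration provided by Lemmas 15 and 16. Put $J_c=P\cup\{y:\chi(y)<c\}$. We claim that, before color $c$ is processed, $\mathcal S$ consists of subsets of $J_c$ and contains $X\cap J_c$.

For $c=0$, this follows from Lemmas 4(i) and 16(i). In the induction step, either $X\cap J_{c+1}=X\cap J_c$, or the two sets differ by a single item $x_i\notin P$ of color $c$. In the second case, $X\cap J_c=S_i$, and $X\cap J_{c+1}\in\mathcal N$ by Lemma 16(ii). In both cases, $X\cap J_{c+1}$ survives pruning by Observation 5. Since $J_\pi=I$, the solution $X$ enters $\mathcal R$. After line 8, $\mathcal R$ is therefore the family of canonical solutions.

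It suffices to bound the time for one configuration. Line 3 takes time $poly\cdot K^m$ by Lemma 12, because $2\lceil k/2\rceil+2\le K$ and $2j_0+2\le K$.

For each color $c$, take the table $T_\nu$ to which this color belongs and sort it by the restrictions of its members to the colors smaller than $c$. For each group of equal restrictions, list the items of color $c$ occurring in the group by non-increasing frequency. This takes time $poly\cdot|T_\nu|\le poly\cdot K^m$. Given $S$, we locate its group by binary search and scan the list up to the first item which is not promising. The time per set is *poly*, plus *poly* for each promising item.

By Observation 5 and (2), the number of pairs of a set $S\in\mathcal S$ with $|S|<k$ and a promising item of color $c$ is at most
$$\sum_{j=0}^{k-1}(j+1)^m\cdot k\Big(\frac K{j+1}\Big)^m=k^2K^m .$$
Also, $|\mathcal S|\le(k+1)^{m+1}$. Hence each of the $\pi$ colors is processed in time $poly\cdot K^m$. □

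### 3.3 The General Case

The main result is obtained by running the algorithm which suits the parameters.

**Theorem 18.** *Let $k,m\ge2$ and $s=\min\{k,2^m\}$. Problem ($m$-CCMKP) can be solved deterministically within each of the following bounds:*

(i) *$O(nm+mD^8(k+1)^m)$, which is $O(n+k^m)$ for fixed $m$;*

(ii) *$O(nm)+(km)^{O(1)}(k+O(\log k))^m$;*

(iii) *$O(nm+s^{O(1)}(k+1)^m)$, provided that $m\le k$.*

*Proof.* Parts (i) and (ii) follow from Theorems 10 and 17, together with Observation 2 and Lemma 6. In both cases, the term $Dk\log k$ of the preprocessing is absorbed.

For (iii): If $2^m\le k$, then $mD^8\le s^9$, and we apply (i). Otherwise, $m\le k=s$. Then
$$K^m\le e^{Bm/k}k^m\le e^Bk^m=k^{O(1)}k^m,$$
and we apply Theorem 17. □

### 3.4 On the Size of the Output

The following instance refines [21, Example 19]. It shows that the exponent $m$ in Theorem 18 is optimal and that the base in (ii) is optimal up to a factor $1+O((\log k)/k)$. It also shows that the factor $s^{O(1)}$ in (iii) is optimal up to its exponent when compositions are reported.

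**Theorem 19.** *For all $k,m\ge2$, there is an instance with $(k+1)^m$ nondominated points such that, for at least one fifth of these points, every corresponding solution uses at least $s^{1/9}/2$ different types. Hence reporting the compositions takes time $\Omega(s^{1/9}(k+1)^m)$.*

*Proof.* Take $k$ items of each type $t\in\{0,1\}^m$, all with profit $\|t\|_1+1$. Then raise the profit of one item of each type by $1/(k+1)$.

Every grid point $b$ is feasible, and the profits at weight $b$ lie in the interval $[\|b\|_1+k,\ \|b\|_1+k+1)$. So every viable solution is efficient, and there are $(k+1)^m$ nondominated points. A viable solution contains as many raised items as possible. It thus uses the largest number of different types among all solutions of its weight.

Suppose that $r$ coordinates of $b$ lie in $[k/4,3k/4]$. Choose a binary $k\times m$ matrix with independent columns, where column $j$ is uniformly distributed among the vectors with $b_j$ ones. Its rows are the types of a feasible solution of weight $b$. Two given rows agree in column $j$ with probability at most $(b_j/k)^2+(1-b_j/k)^2$. They are therefore equal with probability at most $(5/8)^r$.

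Hence, for some matrix, the multiplicities $z_t$ of the types satisfy $\sum_tz_t^2\le k+k^2(5/8)^r$. By the Cauchy–Schwarz inequality, the number of different types is at least
$$\frac{k^2}{\sum_tz_t^2}\ge\frac12\min\{k,(8/5)^r\}.$$

At least one third of the numbers $0,\dots,k$ lie in $[k/4,3k/4]$. So the average of $r$ over the grid is at least $m/3$. Since $r\le m$, at least one fifth of the grid points have $r\ge m/6$. The claim follows from $(8/5)^{1/6}>2^{1/9}$. □

## 4 Conclusion

We have extended the $O(n+k^2)$ bound of [21] from two binary weight functions to an arbitrary number. For $2\le m\le k$, the time per grid point is polynomial in $\min\{k,2^m\}$, which is the largest possible number of types in a single solution. The algorithms do not rely on swaps. One of them interleaves the item lists so that the cardinality constraint no longer contributes a dimension to the computation. The other uses solutions of half the size to avoid trying all item types.

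For $m>k$, a gap remains between the base $k+O(\log k)$ and the lower bound $k+1$. Closing it for every $k$ would have strong consequences already for $k=2$. Given two sequences of length $N=2^{m-1}$, take their entries (shifted to be positive) as profits. As weights, take the binary digits of the indices together with one bit identifying the sequence. The viable solutions then determine the $(\max,+)$-convolution of the sequences. A running time of $m^{O(1)}3^m$ would thus compute it in time $O(N^{1.59})$, far below the recent subquadratic bound for integer data [1].

It would also be desirable to reduce the exponents in Theorem 18 far enough to make the algorithms competitive in numerical experiments.
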